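\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{thm-restate}
\newcommand{\ram}{\textsc{ram}}
\newcommand{\uwram}{\textsc{uw-ram}}
\newcommand{\band}{\mathbin{\&}}
\newcommand{\bor}{\mathbin{|}}

\begin{document}

\title{A Short Proof of the LCS Bounds\\ in the Ultra-Wide Word Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Ultra-Wide Word model equips a $w$-bit word-\ram\ with operations on $w^2$-bit words and with $w$ simultaneous memory accesses. Farzan, L\'opez-Ortiz, Nicholson, and Salinger proved two bounds in this model for the length of a longest common subsequence. For strings of lengths $m\le n$ over an integer alphabet of size $\sigma$, it can be computed in $O(nm\log\sigma/w^2+n)$ time with $O(m\log\sigma/w)$ words of working memory. When $m=n$ and $w=\Theta(\log n)$, it can be computed in $O(n^2\log^2\sigma/w^3)$ time. We derive both bounds from one five-line algorithm, which attaches a bit to each letter and shifts one string past the other. The two bounds correspond to two implementations of a single line. For $m=n$ and $w=\Theta(\log n)$, a short additional argument improves the time to $O(n^2\log(\min\{\sigma,w\})/w^3)$.
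\end{abstract}

\section{Introduction}

A processor with very long registers can do a great deal of parallel work while running a sequential program. Farzan et al.~\cite{FLNS} proposed the Ultra-Wide word-\ram\ (\uwram) as a model of such a processor. They used it to simulate memories with overlapping words and to speed up dynamic programming and string searching. Later work on the model has dealt with data structures for partial sums~\cite{BGSk}, predecessor search~\cite{BGSt}, and range minima~\cite{BGPS}.

The largest of their dynamic programming and string searching speedups, and by far their longest proof, concern the longest common subsequence (LCS) problem \cite[Theorems~2 and~3]{FLNS}. For a constant alphabet and $w=\Theta(\log n)$ they reach $O(n^2/\log^3 n)$ time. Their paper does not designate a main theorem. We take this two-part result as the main one, and make no claim about their other theorems. The original proof sweeps two tables of differences by diagonals of varying length, using fieldwise maxima of signed numbers. It then outlines a second sweep, by diagonals of blocks, that uses the Four Russians technique.

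Our proof is assembled from known ideas. Difference encoding and tabulation of blocks for this problem are due to Masek and Paterson~\cite{MP}, following Arlazarov et al.~\cite{ADKF}. Bundschuh~\cite{Bun} wrote the recurrence for the differences as a Boolean rule and evaluated it with bitwise operations and shifts. The same rule drives the transposition networks of Krusche and Tiskin~\cite{KT}; see also~\cite{MBT}. Streaming strings through a row of cells comes from systolic arrays~\cite{LL,RT}. What we add is the observation that, once the rule is viewed as acting on the letters themselves, one shift register with one correctness proof yields both \uwram\ bounds. The zeros that pad the register take care of all boundary cases.

\subsubsection{Summary of Results}
Consider strings of lengths $m\le n$ over an integer alphabet of size $\sigma\ge2$ whose letters fit in a word.
\begin{itemize}
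\item For any $w\ge\log n$, we compute the LCS length in $O(nm\log\sigma/w^2+n)$ time and $O(m\log\sigma/w)$ words of working memory. This is Theorem~2 of~\cite{FLNS}.
\item For $w=\Theta(\log n)$, the same algorithm with a table lookup in its loop takes $O(nm\log^2\sigma/w^3+n)$ time. The case $m=n$ gives Theorem~3 of~\cite{FLNS}.
\item For $w=\Theta(\log n)$ and $m=n$, we lower the factor $\log^2\sigma$ to $\log\min\{\sigma,w\}$, using techniques of Bille and Farach-Colton~\cite{BF} and Grabowski~\cite{Gra}. The first two results do not depend on this one.
\end{itemize}

Section~\ref{sec:model} recalls the part of the model that we need. Section~\ref{sec:lcs} contains the algorithm, the proofs, and a comparison with earlier approaches. Section~\ref{sec:concl} concludes.

\section{The Ultra-Wide Word-RAM Model}
\label{sec:model}

We work in the restricted model of~\cite{FLNS}. Memory consists of $w$-bit words, with $w\ge\log n$; logarithms are binary. The machine also handles \emph{wide words} of $w^2$ bits. Addition, subtraction, shifts, and Boolean operations take constant time on words of either kind. We write $\band$, $\bor$, $\oplus$, and $\sim$ for bitwise \textsc{and}, \textsc{or}, \textsc{xor}, and \textsc{not}, and we write shifts as products with powers of two. Space bounds count words of memory, apart from a constant number of ordinary and wide registers.

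\subsubsection{Memory Access Operations}
A wide word $W$ consists of $w$ \emph{blocks} $W_0,\dots,W_{w-1}$ of $w$ bits. It can be loaded from or stored to $w$ consecutive words in constant time. Given an array $T$, the operation $\mathrm{read\_content}(W,T)$ sets $W_j\gets T[W_j]$ for all $j$, also in constant time. Several blocks may read the same entry.

\subsubsection{UW-RAM Subroutines}
An $\ell$-bit integer occupies $\lceil\ell/w^2\rceil$ wide words. It therefore needs either one register or $O(\ell/w)$ words of memory. A Boolean operation, a subtraction, or a shift by $O(w)$ positions, all modulo $2^\ell$, takes $O(\ell/w^2+1)$ time: we process the wide words in order and hand the borrow or the overflowing bits to the next one. Items of $O(w)$ bits can be packed into such an integer, or read from it, one after another in constant time each.

\section{Longest Common Subsequence}
\label{sec:lcs}

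\begin{definition}
The \emph{LCS length} of $X=x_1\ldots x_m$ and $Y=y_1\ldots y_n$ is the greatest length of a string that can be obtained from each of them by deleting letters.
\end{definition}

By symmetry we assume $1\le m\le n$. As in~\cite{FLNS}, the letters are integers in $\{0,\dots,\sigma-1\}$ that fit in a word, and $\sigma\ge2$. We prove the following two theorems.

\begin{restatable}{theorem}{lcsa}
\label{thm:one}
For any $w\ge\log n$, the \uwram\ can compute the LCS length in $O(nm\log\sigma/w^2+n)$ time, using $O(m\log\sigma/w)$ words besides the input.
\end{restatable}

\begin{restatable}{theorem}{lcsb}
\label{thm:two}
For $w=\Theta(\log n)$, the \uwram\ can compute the LCS length in $O(nm\log^2\sigma/w^3+n)$ time.
\end{restatable}

The condition $w=\Theta(\log n)$ is the standing assumption of \cite[Section~4.4]{FLNS}. Under it we have $n=O(n^2/w^3)$, so for $m=n$ Theorem~\ref{thm:two} implies the bound $O(n^2\log^2\sigma/w^3+n\log\sigma/w)$ stated there.

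\subsection{The Algorithm}

We add 1 to each letter as we read it and call the value 0 a \emph{blank}. A \emph{symbol} is a letter or a blank together with one bit, its \emph{mark}. All marks start at 0. When a symbol $(x,v)$ \emph{meets} a symbol $(y,h)$, their marks are updated by
\begin{equation}
\label{eq:rule}
d=\max\{e,v,h\},\qquad (v,h)\gets(d-h,\;d-v),
\end{equation}
where $e=1$ if $x=y\ne0$ and $e=0$ otherwise. The new marks are again bits. A meeting with an unmarked blank changes nothing: if $e=h=0$ then $d=v$, and if $e=v=0$ then $d=h$.

The next proposition is a form of \cite[Eqs.~(19)--(21)]{Bun} and \cite[Corollary~1]{KT}.

\begin{proposition}
\label{prop:meet}
Consider any sequence of meetings in which each $x_i$ meets $y_1,\dots,y_n$ and each $y_j$ meets $x_1,\dots,x_m$, once each and in these orders. At the end, the number of marked symbols of $X$ is the LCS length.
\end{proposition}

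\begin{proof}
Let $c_{i,j}$ be the LCS length of $x_1\ldots x_i$ and $y_1\ldots y_j$. We show by induction that when $x_i$ meets $y_j$, they leave with marks $c_{i,j}-c_{i-1,j}$ and $c_{i,j}-c_{i,j-1}$, respectively. By the induction hypothesis and $c_{i,0}=c_{0,j}=0$, they arrive with marks
\[
v=c_{i,j-1}-c_{i-1,j-1},\qquad h=c_{i-1,j}-c_{i-1,j-1}.
\]
A common subsequence omits $y_j$, omits $x_i$, or pairs the two, so
\[
c_{i,j}=\max\{c_{i,j-1},\;c_{i-1,j},\;c_{i-1,j-1}+e\}=c_{i-1,j-1}+d.
\]
Hence $d-h$ and $d-v$ are the claimed marks. The final marks of $X$ add up to $\sum_i(c_{i,n}-c_{i-1,n})=c_{m,n}$.\qed
\end{proof}

We store a symbol in $f=\lceil\log(\sigma+1)\rceil+1$ bits, with the mark in the most significant one. An unmarked blank is thus all zeros. Given $1\le t\le n$, cut the strings into \emph{groups} $X_1,\dots,X_M$ and $Y_1,\dots,Y_N$ of $t$ symbols, where $M=\lceil m/t\rceil$ and $N=\lceil n/t\rceil$, and complete the last groups with blanks. Two groups meet as follows: the symbols of the first are taken in order, and each of them meets all symbols of the second in order.

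Algorithm~\ref{alg:lcs} uses two integers $P$ and $Q$. Each has $M$ \emph{fields} of $g$ bits, where $tf\le g=O(w)$ and field 1 is the least significant. String $X$ rests in $P$ while $Y$ is shifted through $Q$.

\begin{algorithm}[ht]
\caption{LCS-length$(X,Y,t,g)$}
\label{alg:lcs}
\begin{algorithmic}[1]
\STATE put $X_1,\dots,X_M$ in the fields of $P$; \ $Q\gets0$
\FOR{$k=1$ to $N+M-1$}
\STATE $Q\gets(2^gQ\bor Y_k)\bmod 2^{gM}$ \COMMENT{$Y_k=0$ for $k>N$}
\STATE for all $a$: field $a$ of $P$ meets field $a$ of $Q$
\ENDFOR
\RETURN the number of marked symbols in $P$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:loop}
Algorithm~\ref{alg:lcs} returns the LCS length. If line~4 takes $O(gM/w^2+1)$ time, then the algorithm takes $O\bigl(nmg/(t^2w^2)+n\bigr)$ time.
\end{lemma}

\begin{proof}
Group $Y_b$ occupies field $a$ in round $k=a+b-1$. So each $X_a$ meets $Y_1,\dots,Y_N$ in order, and each $Y_b$ meets $X_1,\dots,X_M$ in order. The letters therefore meet as Proposition~\ref{prop:meet} requires. Every other meeting involves an unmarked blank and has no effect.

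Packing the groups and counting the marks take $O(n)$ time in total. There are fewer than $2N=O(n/t)$ rounds, and the remaining work in each is $O(gM/w^2+1)=O(gm/(tw^2)+1)$.\qed
\end{proof}

\begin{example}
Let $X=\texttt{bab}$, $Y=\texttt{abba}$, and $t=1$. The table shows $P$ and $Q$ after each round, with field 1 on the left, marked letters in capitals, and blanks as dashes. Two marks remain in $P$.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|cccccc}
$k$ & 1 & 2 & 3 & 4 & 5 & 6\\\hline
$P$ & \texttt{bab} & \texttt{BAb} & \texttt{Bab} & \texttt{BaB} & \texttt{BAB} & \texttt{BAb}\\
$Q$ & \texttt{a-{}-} & \texttt{BA-} & \texttt{bbA} & \texttt{abB} & \texttt{-Ab} & \texttt{-{}-a}
\end{tabular}
\end{center}
\end{example}

It remains to implement line~4.

\subsection{Bit Parallelism}

The first implementation uses the standard test-bit method~\cite{Hag} to compare letters.

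\lcsa*

\begin{proof}
Take $t=1$ and $g=f$. Let $G$ have a 1 in the top bit of each field and zeros elsewhere; it is built in $O(m)$ time. Line~4 is
\begin{align*}
D&\gets P\bor Q\bor\bigl(G-((P\oplus Q)\band{\sim}G)\bigr),\\
F&\gets(D\oplus P\oplus Q)\band G,\qquad P\gets P\oplus F,\qquad Q\gets Q\oplus F.
\end{align*}
To verify this, let corresponding fields of $P$ and $Q$ hold $(x,v)$ and $(y,h)$. Since $t=1$, we have $x\ne0$. The subtraction leaves the positive number $2^{f-1}-(x\oplus y)$ in this field, so there is no borrow between fields. The top bit of this number is $e$, and hence the top bit of the field of $D$ is $d$. The marks become $d\oplus h=d-h$ and $d\oplus v=d-v$, as in~\eqref{eq:rule}, and the letters are unchanged.

Lemma~\ref{lem:loop} gives the time bound. The letters of $Y$ are read from the input one per round, so we store only a constant number of $mf$-bit integers.\qed
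\end{proof}

\subsection{Four Russians Technique}

The second implementation tabulates the meeting of two groups.

\lcsb*

\begin{proof}
Let $t=\lfloor(\log n)/(4f)\rfloor$. If $t=0$, then $\log\sigma=\Omega(w)$ and Theorem~\ref{thm:one} already gives the bound. Otherwise $t=\Theta(w/\log\sigma)$, and we take $g=w$, so that fields are blocks.

For every pair $p,q$ of $tf$-bit integers, let $p$ and $q$ meet as groups, and store the resulting groups in $T_1[p+2^{tf}q]$ and $T_2[p+2^{tf}q]$. There are $2^{2tf}\le\sqrt n$ pairs, so this takes $O(t^2\sqrt n)=O(n)$ time. For each wide word of $P$ and the corresponding wide word of $Q$, line~4 is
\[
P\gets P\bor2^{tf}Q,\quad Q\gets P,\quad
\mathrm{read\_content}(P,T_1),\quad\mathrm{read\_content}(Q,T_2).
\]
Each index stays within its block because $2tf\le w$. Unused blocks stay zero because $T_1[0]=T_2[0]=0$. By Lemma~\ref{lem:loop}, the time is $O(nm/(t^2w)+n)=O(nm\log^2\sigma/w^3+n)$.\qed
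\end{proof}

\subsection{Relation to Other Algorithms}

Algorithm~\ref{alg:lcs} implicitly visits the dynamic programming table by diagonals, as the algorithm of~\cite{FLNS} does, and its lookup tables are those of~\cite{MP}. It dispenses with three parts of the original proof.

The first is the management of diagonals. The 32-line Algorithm~3 of~\cite{FLNS} works on a reversed copy of $X$, computes the length and endpoints of each diagonal, extracts the matching substrings, and inserts base cases. Here one shift does all of this. The second is signed arithmetic. Rule~\eqref{eq:rule} never leaves $\{0,1\}$, so we need no two's complement fields, no fieldwise maximum routine, and no separate argument that the differences are bits. The third is the sweep over blocks, for which each lookup address must be formed from two substrings and two difference vectors. Here the marks travel with their letters, so an address is two fields placed side by side. Lemma~\ref{lem:loop} covers this case as it stands, incomplete blocks included.

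The addition-based algorithms of Allison and Dix~\cite{AD}, Crochemore et al.~\cite{CIPR}, and Hyyr\"o~\cite{Hyy} offer another route, which is mentioned in~\cite{FLNS}. They readily give Theorem~\ref{thm:one} for a constant alphabet. In general, however, their match vectors occupy $\sigma m$ bits, which exceeds the space bound. They also handle only $w^2$ cells per wide operation, and so do not give Theorem~\ref{thm:two}. The latter limit applies to the Boolean algorithms of~\cite{Bun,MBT} as well.

\subsection{Large Alphabets}

Proposition~\ref{prop:meet} allows many schedules of meetings. This lets us add two word-\ram\ techniques with little work: local renaming of the alphabet~\cite{BF}, and tables that depend on the position in $X$~\cite{Gra}.

\begin{theorem}
For $m=n$ and $w=\Theta(\log n)$, the \uwram\ can compute the LCS length in $O(n^2\log(\min\{\sigma,w\})/w^3)$ time.
\end{theorem}

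\begin{proof}
We may assume that $n$ is large. Replace the letters by their ranks in $O(n\log n)$ time, so that they can index an array of size $2n$. Cut $X$ into $\lceil n/w^3\rceil$ segments of at most $w^3$ letters. Run the algorithm of Theorem~\ref{thm:two} on each segment in turn, against all of $Y$. Save the marks of each group of $Y$ after its meeting in the last field, and let it enter the next run with those marks. By Proposition~\ref{prop:meet}, the counts returned by the runs add up to the LCS length. We make two changes in each run.

First, number the distinct letters of the segment $1,\dots,\sigma'$, and give every other letter of $Y$ the number $\sigma'+1$. This takes $O(n)$ time and preserves $e$ in every meeting of the run. Since $\sigma'\le\min\{\sigma,w^3\}$, symbols now need $f=O(\log\min\{\sigma,w\})$ bits. Groups of $Y$ have $t=\lfloor(\log n)/(4f)\rfloor\ge1$ symbols.

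Second, cut the segment into groups of $s=\lfloor(\log n)/4\rfloor$ symbols, so that $M=O(w^2)$. Field $a$ of $P$ stores only the number $a$ and the $s$ marks, since $a$ determines the letters. A table index consists of such a field and a group of $Y$. It has at most $(\log n)/2+O(\log w)\le w$ bits, and its entries can be computed in $O(st)$ time. Indices with $a\notin\{1,\dots,M\}$ get the entry 0. The tables for a run are thus built in $\sqrt n\,w^{O(1)}=O(n)$ time.

A run has $N+M-1=O(n/t)$ rounds of cost $O(M/w+1)=O(w)$, and spends $O(n)$ time on packing and unpacking. It therefore takes $O(n+nw/t)=O(nf)$ time. Summing over the $O(n/w^3)$ runs gives the bound.\qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

Both LCS bounds of Farzan et al.\ follow from one rule on marked letters and one loop that shifts $Y$ past $X$. Evaluating the rule with word operations gives the first bound. Tabulating it gives the second, for $w=\Theta(\log n)$. Neither version uses multiplication or the model's compress and spread instructions.

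\end{document}
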